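# Exchangeably Weighted Bootstraps of Dominated Martingale Difference Arrays without Entropy Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider countably indexed martingale difference arrays whose conditional laws, taken at a fixed lag and summed over a row, are bounded by a multiple of those of an i.i.d. reference array, up to a negligible excess. We assume the standard conditions on the weights and on the marginals, and a weak second moment bound on the reference array. If the uniform central limit theorem and its exchangeably weighted bootstrap hold for the reference array, we prove that they hold for every such martingale array. No entropy or mixing condition is used. Under exact domination and almost sure convergence of the conditional covariances, the bootstrap converges almost surely when the reference increments are uniformly $O(1/\log n)$. This order is sharp. We also show that uniformly integrable entropy and a bound on conditional variances do not suffice, contrary to an earlier statement.

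*Key words and phrases.* Uniform CLT, martingale difference array, exchangeable bootstrap, Donsker class, convex order.

## 1. Introduction and Motivation

Our aim is to approximate the law of $\sum_j V_{nj}(f)$, $f\in\mathcal F$, by randomly reweighting the martingale differences $V_{nj}$. For i.i.d. data, Giné and Zinn [8] proved that Efron's bootstrap converges exactly on Donsker classes. Præstgaard and Wellner [20] extended the positive half to exchangeable weights bounded in $L_{2,1}$, and Kosorok [13] treated independent arrays under an entropy condition. For martingale arrays, Pauly [19] handled the finite-dimensional case.

Bouzebda and Limnios [5, Theorem 3.1], building on Bae, Jun and Levental [1], state almost sure bootstrap convergence for function-indexed martingale arrays under uniformly integrable entropy. That statement is false, even in probability and for a class of VC dimension one (Proposition 3.7). A different hypothesis is therefore needed. We replace their bound on summed conditional *variances* by a bound on summed conditional *laws*. Under this hypothesis and the regularity conditions of Section 2, we obtain the following.

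- The entropy condition disappears. It is enough that the same weights work for the i.i.d. reference array, and this requirement cannot be weakened (Theorem 3.1).
- For a fixed reference law, every countable Donsker class is allowed with $L_{2,1}$ weights. Under uniformly integrable entropy and a square integrable envelope, the weight condition W.4 of [5] can be deleted (Corollary 3.3).
- Under exact domination and almost sure convergence of covariances, the convergence is almost sure, with a sharp increment bound for arrays and the optimal moment for sequences (Theorems 3.1 and 3.4).

Uniform martingale limit theorems under bracketing conditions are due to Levental [15] and Nishiyama [17]. The preprint [18] announces further results without resampling, which we do not use. Domination of each one-step conditional law is the "smoothness" assumption of Haghtalab, Roughgarden and Shetty [9] and Block, Rakhlin and Shetty [3]. Their coupling uses an i.i.d. sample of size of order $n\log n$, which loses too much for a central limit theorem. Proposition 3.2 loses only a constant, allows lags, and holds for all centered exchangeable weights.

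Our starting point, Lemma 5.1, combines Le Cam's Poissonization (see [22, Section 3.6]) with a known principle: ordered predictable characteristics yield convex ordering. See Bergenthum and Rüschendorf [2] and especially Ercan [6, Section 4], who obtains Lévy and Poisson comparisons under a deterministic budget. Yaroslavtsev [23] studies related domination in UMD spaces.

Section 2 fixes the notation and lists the results we quote. Section 3 contains the theorems, examples and counterexamples. Section 4 concludes, and Section 5 contains the proofs.

## 2. Preliminaries and Notation

Let $\mathcal F$ be a countable set, and let $B(\mathcal F)$ be the space of bounded functions on it, with supremum norm $\|\cdot\|$. Conditional laws on $B(\mathcal F)$ refer to the coordinate σ-field. Weak convergence $\rightsquigarrow$ is understood as in [22]. For a semimetric $\rho$, put
$$\|z\|_\delta=\sup\{|z(f)-z(g)|:\rho(f,g)<\delta\}.$$
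The symbol $\|\cdot\|_*$ stands for either $\|\cdot\|$ or $\|\cdot\|_\delta$.

Let $2\le m=m_n\to\infty$. For each $n$, let $(\mathcal E_{nj})_{-\infty<j\le m}$ be a filtration on $(\Omega,\mathcal E,\mathbb P)$, with conditional expectations $\mathbb E_j$. Let $U_{n1},\dots,U_{nm}$ be adapted elements of $B(\mathcal F)$ with integrable norms and square integrable coordinates. Define
$$V_{nj}=U_{nj}-\mathbb E_{j-1}U_{nj},\qquad S_n=\sum_{j=1}^mV_{nj}.$$
A given martingale difference array is obtained by taking $U_{nj}=V_{nj}$. The *reference array* consists of i.i.d. elements $Y_{n1},\dots,Y_{nm}$ with a centered law $Q_n$. Fix an integer lag $r\ge1$, and put, for integers $L\ge1$,
$$\Lambda_n=\sum_{j=1}^m\mathbb P(U_{nj}\in\cdot\mid\mathcal E_{n,j-r}),\qquad \Delta_n(L)=\int\|y\|\,(\Lambda_n-LmQ_n)^+(dy).$$
Thus $\Delta_n(L)=0$ means that $\Lambda_n\le LmQ_n$ off the origin. We use the following conditions, for all $f,g\in\mathcal F$ and $\epsilon>0$.

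**C.1** $\sum_j\mathbb E_{j-1}[V_{nj}(f)V_{nj}(g)]\to\Gamma(f,g)$ in probability, with $\Gamma$ nonrandom.

**C.2** $\sum_j\mathbb E_{j-1}[V_{nj}(f)^2\mathbf 1\{|V_{nj}(f)|>\epsilon\}]\to0$ in probability.

**C.3** $c_0:=\sup_n\sup_{t>0}mt^2Q_n(\|y\|>t)<\infty$.

**C.4** $\lim_{L\to\infty}\limsup_n\mathbb P(\Delta_n(L)>\epsilon)=0$.

**C.5** The sequence $mY_{n1}(f)^2$ is uniformly integrable.

Let $Z$ be the centered Gaussian process with covariance $\Gamma$, which may differ from the covariance of the reference array. A class of functions with envelope $F$ has *uniformly integrable entropy* if
$$\int_0^1\sup_{\mu:\,0<\mu F^2<\infty}\sqrt{\log N\big(t(\mu F^2)^{1/2},\mathcal F,L_2(\mu)\big)}\,dt<\infty.\tag{2.1}$$

Besides symmetrization, contraction and Dudley's entropy bound [14], we quote the following facts.

**F.1** ([22, Section 1.5]). Processes $T_n$ are asymptotically tight if and only if their coordinates are tight and $\lim_{\delta\downarrow0}\limsup_n\mathbb E(\|T_n\|_\delta\wedge1)=0$ for some totally bounded $\rho$. If their marginals also converge, they converge weakly to a tight process with $\rho$-uniformly continuous paths.

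**F.2** ([11, Theorem 2.23 and Section 3.2]). Under C.1 and C.2, the marginals of $S_n$ converge to those of $Z$. Moreover, $\max_j|V_{nj}(f)|\to0$ and $\sum_jV_{nj}(f)V_{nj}(g)\to\Gamma(f,g)$ in probability.

**F.3** (Hájek [10]). Let arrays of real numbers satisfy $\sum a_i=\sum v_j=0$, $m^{-1}\sum a_i^2\to1$, $\sum v_j^2\to s^2$ and
$$m^{-1}\sum_{i,j}a_i^2v_j^2\mathbf 1\{|a_iv_j|>\epsilon\}\to0\quad\text{for all }\epsilon>0.\tag{2.2}$$
Then $\sum_ja_{\pi(j)}v_j\rightsquigarrow N(0,s^2)$ for a uniform random permutation $\pi$.

**F.4** (Hoffmann-Jørgensen; [14, Proposition 6.8]). Let $T=\|\sum\xi_i\|_*$ with $\xi_i$ independent and symmetric. If $\mathbb P(T>1)\le1/50$, then $\mathbb ET^{3/2}\le C(1+\mathbb E\max_i\|\xi_i\|_*^{3/2})$, with $C$ universal.

**F.5** ([4, Theorem 6.12]). Let $g\ge0$ be a function of independent variables. Suppose there are functions $g_i$, not depending on the $i$th variable, with $0\le g-g_i\le b$ and $\sum_i(g-g_i)\le g$. Then $\log\mathbb Ee^{tg/b}\le(e^t-1)\mathbb Eg/b$ for $t>0$.

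**F.6** (Freedman [7]). Martingale differences with $|d_j|\le c$ satisfy
$$\mathbb P\Big(\big|\textstyle\sum d_j\big|\ge x,\ \sum\mathbb E_{j-1}d_j^2\le v\Big)\le2e^{-x^2/(2v+2cx)}.$$

**F.7** ([22, Section 2.3 and Example 2.11.8]). Let $y_i$ be independent copies of $(f(X)-Pf)_{f\in\mathcal F}$, where $X\sim P$ and $PF<\infty$. Let $\rho$ be the $L_2(P)$ distance. If $\mathcal F$ is $P$-Donsker, then $\rho$ is totally bounded, $t^2\mathbb P(\|y_1\|>t)\to0$, and
$$\lim_{\delta\downarrow0}\limsup_{q\to\infty} q^{-1/2}\,\mathbb E\Big\|\sum_{i\le q}y_i\Big\|_\delta=0.$$
If (2.1) holds and $PF^2<\infty$, then $\sum_ic_{ni}y_i$ converges weakly to the tight $P$-Brownian bridge for all constants with $\max_i|c_{ni}|\to0$ and $\sum_ic_{ni}^2\to1$.

## 3. Main Results

Let the weights $(W_{n1},\dots,W_{nm})$ be independent of both arrays, and write $\mathbb E_W$ for integration over them. Put
$$a_{nj}=\sqrt m\,(W_{nj}-\overline W_n),\qquad A_n=\frac1m\sum_ja_{nj}^2.$$
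The bootstrap process of [5] is $\widehat S_n=\sum_ja_{nj}V_{nj}$. In this notation, the weight conditions of [5] read as follows.

**W.1** The weight vector is exchangeable.

**W.2** $\max_j|a_{nj}|/\sqrt m\to0$ in probability.

**W.3** $A_n\to1$ in probability.

**W.4** $a_{n1}$ converges in law to a variable $\zeta$ with mean $0$ and variance $1$.

Let $BL_1$ denote the $1$-Lipschitz maps from $B(\mathcal F)$ to $[-1,1]$. Define
$$\beta_n=\sup_{h\in BL_1}|\mathbb E_Wh(\widehat S_n)-\mathbb Eh(Z)|,\qquad G_n=\sum_jY_{nj},\qquad\widehat G_n=\sum_ja_{nj}Y_{nj}.$$

**Theorem 3.1.** *Assume W.1–W.3, C.1–C.4, and at least one of W.4 and C.5. Suppose that*
$$G_n\text{ and }\widehat G_n\text{ are (unconditionally) asymptotically tight in }B(\mathcal F).\tag{T}$$

*(i) The process $Z$ has a tight version, $S_n\rightsquigarrow Z$, and $\beta_n\to0$ in outer probability.*

*(ii) Suppose in addition that W.4 holds, that C.1 holds almost surely, and that $\Delta_n(L)=0$ almost surely for a fixed $L$ and all $n$. If $\|Y_{n1}\|\le\theta_n$ for constants $\theta_n=O(1/\log n)$, then $\beta_n\to0$ outer almost surely.*

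*Conversely, if the reference array itself satisfies C.1 and C.2, then (T) is necessary for (i) to hold for all arrays satisfying C.1, C.2 and C.4.*

The theorem rests on a nonasymptotic comparison.

**Proposition 3.2.** *If W.1 holds and $\Delta_n(L)=0$ almost surely, then*
$$\mathbb E\|S_n\|_*\le8rL\,\mathbb E\|G_n\|_*,\qquad\mathbb E\|\widehat S_n\|_*\le128rL\,\mathbb E\|\widehat G_n\|_*.$$

Now let $P$ be a law on a standard Borel space, and let $\mathcal F\subset L_2(P)$ be countable with a finite envelope $F\in L_1(P)$. For adapted observations $X_{nj}$, take
$$U_{nj}(f)=m^{-1/2}\big(f(X_{nj})-Pf\big),\tag{3.1}$$
and let $Q_n$ be the law of this process when $X_{nj}\sim P$. With $P_{nj}=\mathbb P(X_{nj}\in\cdot\mid\mathcal E_{n,j-r})$, we have
$$\Delta_n(L)\le m^{-1/2}\int(F+PF)\,d\Big(\sum_jP_{nj}-LmP\Big)^+.\tag{3.2}$$
For $a\in\mathbb R^m$, write $q_a(t)=\#\{i:|a_i|>t\}$ and $\|a\|_{2,1}=\int_0^\infty\sqrt{q_a(t)/m}\,dt$.

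**Corollary 3.3.** *In the setting (3.1), assume W.1–W.3, C.1, C.2 and C.4. The conclusion of Theorem 3.1(i) holds in each of the following cases:*

*(a) $\mathcal F$ is $P$-Donsker and $\|a_n\|_{2,1}$ is bounded in probability;*

*(b) $\mathcal F$ satisfies (2.1) and $PF^2<\infty$.*

By Jensen's inequality, the weight condition in (a) holds if $\sup_n\int_0^\infty\mathbb P(|a_{n1}|>t)^{1/2}dt<\infty$. After normalization, this covers the weights of [20], including the Efron and Bayesian bootstraps.

For a single sequence, almost sure convergence does not require bounded increments.

**Theorem 3.4.** *In either case of Corollary 3.3, let $m=n$, $X_{nj}=X_j$ and $\mathcal E_{nj}=\mathcal E_j$. Put $D_j(f)=f(X_j)-\mathbb E_{j-1}f(X_j)$. Suppose that $PF^2<\infty$ and that, almost surely, for a constant $L$ and all $f,g\in\mathcal F$,*
$$\sum_{j=1}^n\mathbb P(X_j\in\cdot\mid\mathcal E_{j-r})\le LnP\ \text{ for all }n,\qquad\frac1n\sum_{j=1}^nD_j(f)D_j(g)\to\Gamma(f,g).$$
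*Then $\beta_n\to0$ outer almost surely.*

The condition $PF^2<\infty$ is already necessary for Efron's bootstrap of i.i.d. data [8].

### 3.1. Examples

**Example 3.5 (Semi-Markov processes).** Consider a Markov renewal process with an irreducible embedded chain $(J_j)$ on $d$ states and sojourn times $T_j$. Put $X_j=(J_{j-1},J_j,T_j)$. Let $P_i$ be its law given $J_{j-1}=i$, and let $P=d^{-1}\sum_iP_i$. Exact domination holds with $r=1$ and $L=d$. The covariance and Lindeberg conditions follow from the strong law. Theorem 3.4 therefore applies, with $L_{2,1}$ weights, to every countable $P$-Donsker class with $PF^2<\infty$.

**Example 3.6 (Singular one-step laws).** Let $(\xi_j)$ be a stationary ergodic Markov chain with invariant law $\mu$ and transition density $p\in L_2(\mu\otimes\mu)$ with respect to $\mu$. A stationary Gaussian autoregression of order one is an instance. Let $P$ be the law of $X_j=(\xi_{j-1},\xi_j)$, and let $F$ be bounded. If $\mu$ is atomless, the one-step conditional law of $X_j$ is singular with respect to $P$. Nevertheless, C.4 holds with $r=2$.

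Indeed, the transition operator $T$ is compact, so ergodicity makes $I-T$ invertible on the centered functions of $L_2(\mu)$. Solving the Poisson equation gives $\operatorname{Var}\sum_{j\le n}h(\xi_j)\le Cn\,\mu h^2$. The averaged conditional density at $(x,x')$ is $g_n(x)=n^{-1}\sum_jp(\xi_{j-2},x)$, which has mean $1$. Since $(g_n-2)_+\le(g_n-1)^2$, inequality (3.2) gives $\mathbb E\Delta_n(2)=O(n^{-1/2})$. Conditions C.1 and C.2 follow from stationarity and ergodicity.

### 3.2. Comments

Theorem 3.1 of [5] assumes W.1–W.4, (2.1), a Lindeberg condition on the envelope, positive limiting variances and Gaussian limiting marginals. It also assumes that, for some random measures $\mu_n$ and with probability tending to one,
$$\sum_j\mathbb E_{j-1}\big(V_{nj}(f)-V_{nj}(g)\big)^2\le L\,\mu_n(f-g)^2\quad\text{for all }f,g.\tag{3.3}$$
The next result refutes that theorem and shows three ways in which ours cannot be extended.

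**Proposition 3.7.** *Let $m=n$, and let the weights satisfy W.1–W.4.*

*(i) Some array satisfies all the hypotheses just listed, but $S_n$ is not asymptotically tight and $\liminf_n\beta_n>0$ almost surely.*

*(ii) For every $c>0$, Corollary 3.3(b) fails if C.4 is replaced by $\Delta_n(1)\le c$.*

*(iii) For every $L_n\to\infty$, it fails if C.4 is replaced by $\Delta_n(L_n)=0$ for large $n$.*

*(iv) For every $\theta_n\to0$ with $\theta_n\log n\to\infty$, Theorem 3.1(ii) fails with the bound $\|Y_{n1}\|\le\theta_n$.*

Part (i) also contradicts the limit theorem of [1], as quoted in [5]. It exploits the gap between classical and sequential complexity studied by Rakhlin, Sridharan and Tewari [21].

## 4. Concluding Remarks

Under the conditions of Theorem 3.1, an exchangeable bootstrap theorem for i.i.d. arrays yields one for dominated martingale arrays, with the same index set and the same weights. Condition C.4 does not follow from the hypotheses of [5], as Proposition 3.7(i) shows. We do not claim that it is necessary for an individual array. For particular classes, weaker dependence conditions may suffice.

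## 5. Proofs

We often omit the index $n$. The variables $\sigma_j$ are independent random signs, independent of everything else. For a finite measure $\nu$ with a first moment, let $\Pi_\nu$ be a Poisson process with intensity $\nu$, and set
$$\xi_\nu=\int y\,(\Pi_\nu-\nu)(dy).$$
Mass at the origin does not affect $\xi_\nu$. Also, $\xi_{\nu+\nu'}$ is distributed as the sum of independent copies of $\xi_\nu$ and $\xi_{\nu'}$.

**Lemma 5.1.** *Let $U_1,\dots,U_m$ be integrable vectors in $\mathbb R^d$, adapted to $(\mathcal G_j)$. Suppose that $\sum_j\mathbb P(U_j\in\cdot\mid\mathcal G_{j-r})\le\nu$ off the origin, with $\nu$ nonrandom. Let $\mathcal H_j,\mathcal H_j'$ be σ-fields between $\mathcal G_{j-r}$ and $\mathcal G_j$. Then, for every even convex $\Phi\ge0$,*
$$\mathbb E\Phi\Big(\sum_j\big(\mathbb E[U_j\mid\mathcal H_j]-\mathbb E[U_j\mid\mathcal H'_j]\big)\Big)\le\mathbb E\Phi(4r\xi_\nu).$$

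*Proof.* By monotone approximation, assume that $\Phi$ is Lipschitz. Let $U^{(i)}$ be i.i.d. with an integrable law $\lambda$, and let $N$ be an independent Poisson variable of mean one. We may take $\xi_\lambda=\sum_{i\le N}U^{(i)}-\mathbb EU^{(1)}$, and then
$$\mathbb E[\xi_\lambda\mid U^{(1)}]=(1-e^{-1})(U^{(1)}-\mathbb EU^{(1)}).$$
Since $1-e^{-1}\ge1/2$, Jensen's inequality gives, for convex Lipschitz $\phi$,
$$\mathbb E\phi\big(\tfrac12(U^{(1)}-\mathbb EU^{(1)})\big)\le\mathbb E\phi(\xi_\lambda).\tag{5.1}$$

Let $j_1<\dots<j_q$ be one residue class modulo $r$. Let $\lambda_j$ be the conditional law of $U_j$ given $\mathcal G_{j-r}$, restricted off the origin. Put
$$T_i=\frac12\sum_{l\le i}\big(\mathbb E[U_{j_l}\mid\mathcal H_{j_l}]-\mathbb E[U_{j_l}\mid\mathcal G_{j_l-r}]\big),\qquad\nu_i=\nu-\sum_{l\le i}\lambda_{j_l}\ge0.$$
The function $\Theta(x,\mu)=\mathbb E\Phi(x+\xi_\mu)$ is convex in $x$ and is at least $\Phi(x)$. Both $T_{i-1}$ and $\nu_i$ are $\mathcal G_{j_i-r}$-measurable. Jensen's inequality given $\mathcal H_{j_i}$, followed by (5.1) given $\mathcal G_{j_i-r}$, yields
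$$\mathbb E[\Theta(T_i,\nu_i)\mid\mathcal G_{j_i-r}]\le\Theta(T_{i-1},\nu_i+\lambda_{j_i})=\Theta(T_{i-1},\nu_{i-1}).$$
Hence $\mathbb E\Phi(T_q)\le\mathbb E\Phi(\xi_\nu)$.

The sum in the lemma is the average of $2r$ variables of the form $\pm4rT_q$, one for each residue class and each family of σ-fields. Apply the last bound to $\Phi(4r\,\cdot)$, and use convexity and evenness. □

By monotone convergence over finite subsets of $\mathcal F$, the lemma applies to nonnegative increasing convex functions of $\|\cdot\|_*$.

For $a\in\mathbb R^m$, put $w_j^a=\sigma_j|a_{I_j}|$, where the $I_j$ are independent and uniform on $\{1,\dots,m\}$. The next lemma is in the spirit of Hoeffding's comparison of sampling with and without replacement [12].

**Lemma 5.2.** *If $\sum a_i=0$, the $v_j\in B(\mathcal F)$ are fixed, and $\pi$ is a uniform permutation, then*
$$\mathbb E\Big\|\sum_ja_{\pi(j)}v_j\Big\|_*\le4\,\mathbb E\Big\|\sum_jw^a_jv_j\Big\|_*.$$

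*Proof.* Given $I$, choose $\pi$ uniformly among the permutations that agree with $I$ in the largest number of places. That number is the number of distinct values of $I$. Its mean is $mp$, where $p=1-(1-1/m)^m$.

The law of $(I,\pi)$ is invariant under composing both maps with a fixed permutation, on either side. Consequently $\pi$ is uniform and independent of $\pi^{-1}\circ I$. Moreover, $\pi^{-1}(I_j)$ equals $j$ with probability $p$ and is otherwise uniform on the other indices. Thus
$$\mathbb E[a_{I_j}\mid\pi]=\Big(p-\frac{1-p}{m-1}\Big)a_{\pi(j)}=\big(1-(1-1/m)^{m-1}\big)a_{\pi(j)}.$$
The factor is at least $1/2$. Apply Jensen's inequality, and then symmetrize the independent centered variables $a_{I_j}$. □

**Proof of Proposition 3.2.** Lemma 5.1 and the triangle inequality give $\mathbb E\|S_n\|_*\le4rL\,\mathbb E\|\xi_{mQ_n}\|_*$. The last vector is a sum of $N\sim\mathrm{Poisson}(m)$ centered i.i.d. terms. Splitting it into blocks of length at most $m$ bounds its mean seminorm by $\mathbb E\lceil N/m\rceil\,\mathbb E\|G_n\|_*\le2\,\mathbb E\|G_n\|_*$.

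For the second inequality, exchangeability lets us treat the weights as a uniform permutation of a fixed $a$ with $|a_1|\ge\dots\ge|a_m|$. Let $\nu_a$ be $m$ times the law of $w_1^aY_1$. Apply Lemma 5.1 to $w_j^aU_j$, with
$$\mathcal H_j=\mathcal G_j=\mathcal E_j\vee\sigma(w_i^a:i\le j),\qquad\mathcal H_j'=\mathcal G_{j-1}\vee\sigma(w_j^a).\tag{5.2}$$
Together with Lemma 5.2, this gives $\mathbb E\|\widehat S_n\|_*\le16rL\,\mathbb E\|\xi_{\nu_a}\|_*$. It remains to prove
$$\mathbb E\|\xi_{\nu_a}\|_*\le8\,\mathbb E\Big\|\sum_ia_iY_i\Big\|_*.\tag{5.3}$$

Write $\xi_{\nu_a}=\sum_i\sum_{l\le N_i}\sigma_{il}|a_i|Y_{il}$, with independent Poisson variables $N_i$ of mean one. Put
$$K=\Big\lceil\max_{k\le m}\frac{N_1+\dots+N_k}k\Big\rceil.$$
Doob's $L_2$ inequality for the reverse martingale of centered averages gives $\mathbb EK\le4$.

Condition on the $N_i$, and list the terms by increasing $i$. If the $t$th term has index $i$, then $t\le Ki$, so its coefficient is at most $|a_{\lceil t/K\rceil}|$. Split the list according to $t$ modulo $K$, and apply contraction to each part. This bounds the conditional mean seminorm by $K\,\mathbb E\|\sum\sigma_ia_iY_i\|_*$. Removing the signs costs a factor two, because the $Y_i$ are centered. This proves (5.3). □

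The self-bounding property used next is classical for conditional Rademacher averages [4]. Maillard and Saumard [16] extend it to exchangeable weights for independent data.

**Lemma 5.3.** *Suppose that $\sum_j\mathbb P(U_j\in\cdot\mid\mathcal E_{j-r})\le\nu$ off the origin, where $\nu$ is concentrated on $\{\|y\|_*\le\theta\}$. Let $w_j$ be i.i.d. symmetric integrable multipliers, independent of the data. Attach independent copies $w_y$ to the points of $\Pi_\nu$, and put*
$$\Psi=\mathbb E_w\Big\|\sum_jw_jV_j\Big\|_*,\qquad\Psi_\nu=\mathbb E_w\Big\|\sum_{y\in\Pi_\nu}w_yy\Big\|_*.$$
*For positive $b,t,x$ with $b\ge\theta\,\mathbb E|w_1|$,*
$$\mathbb P\big(t\Psi>4r(e^t\,\mathbb E\Psi_\nu+x)\big)\le e^{-x/b}.$$

*Proof.* Take $d$ independent copies of all the multipliers. Let $\Psi^{(d)}$ and $\Psi^{(d)}_\nu$ be the averages of the corresponding $d$ seminorms. Apply Lemma 5.1, as in (5.2), to $(w_j^{(1)}U_j,\dots,w_j^{(d)}U_j)$. For increasing convex Lipschitz $\phi\ge0$, Jensen's inequality and that lemma give
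$$\mathbb E\phi(\Psi)\le\mathbb E\phi(\Psi^{(d)})\le\mathbb E\phi(4r\Psi_\nu^{(d)}).$$
As $d\to\infty$, $\Psi^{(d)}_\nu\to\Psi_\nu$ in $L_1$. Monotone approximation of the exponential then yields $\mathbb Ee^{t\Psi/(4rb)}\le\mathbb Ee^{t\Psi_\nu/b}$.

Let $g(y_1,\dots,y_k)=\mathbb E_w\|\sum w_iy_i\|_*$, and let $g_i$ omit the $i$th term. If all $\|y_i\|_*\le\theta$, then $0\le g-g_i\le b$. The triangle inequality gives $(k-1)g\le\sum_ig_i$. So F.5 applies to independent $y_i$ with law $\nu/k+(1-\nu(B(\mathcal F))/k)\delta_0$, for large $k$.

As $k\to\infty$, the law of $g$ converges in total variation to that of $\Psi_\nu$. The means converge too, because $g$ is at most $b$ times a binomial count with bounded second moment. Fatou's lemma gives $\log\mathbb Ee^{t\Psi_\nu/b}\le e^t\,\mathbb E\Psi_\nu/b$. Conclude by Markov's inequality. □

By W.2, fix constants $K_n\to\infty$ such that $K_n\max_i|a_{ni}|/\sqrt m\to0$ in probability. For $v\in\mathbb R^m$, let $\tau_K(v)$ be its Euclidean distance to the cube $[-K/\sqrt m,K/\sqrt m]^m$.

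**Lemma 5.4.** *Assume W.1–W.3. Let real numbers $v_{nj}$ satisfy $\sum_jv_{nj}^2\to s^2$ and $m^{-1/2}\sum_jv_{nj}\to0$. Suppose either that $\tau_{K_n}(v_n)\to0$, or that W.4 holds and $\max_j|v_{nj}|\to0$. Then $\sum_ja_{nj}v_{nj}\rightsquigarrow N(0,s^2)$.*

*Proof.* Replacing $v_j$ by $\tilde v_j=v_j-\bar v$ leaves the sum unchanged. By F.3 and a subsequence argument, it suffices to verify (2.2) for $\tilde v$ in probability.

In the first case, with probability tending to one, the sum in (2.2) is at most
$$A_n\sum_j\tilde v_j^2\mathbf 1\{\sqrt m|\tilde v_j|>4K_n\}\le4A_n\tau_{2K_n}(\tilde v)^2\le4A_n\tau_{K_n}(v)^2.$$

In the second case, put $A_n^K=m^{-1}\sum(a_i^2\wedge K)$ for $K>1$. The variable $(A_n\wedge K)-A_n^K$ is nonnegative, and its mean tends to $1-\mathbb E(\zeta^2\wedge K)$. Also,
$$m^{-1}\sum_i a_i^2\mathbf 1\{a_i^2>2K\}\le2(A_n-A_n^K).$$
Letting $K\to\infty$ shows that $m^{-1}\sum a_i^2\mathbf 1\{|a_i|>b_n\}\to0$ in probability whenever $b_n\to\infty$. Take $b_n=\epsilon/\max_j|\tilde v_j|$. □

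**Proof of Theorem 3.1.** By F.1, choose one totally bounded $\rho$ that serves for both sequences in (T).

*Step 1: moments of the reference array.* For fixed $a$, put $\omega_n(a,\delta)=\mathbb E\|\sum a_iY_i\|_\delta$. We claim that
$$\lim_{\delta\downarrow0}\limsup_n\mathbb P_W\big(\omega_n(a_n,\delta)>\eta\big)=0\quad(\eta>0),\qquad\lim_{\delta\downarrow0}\limsup_n\mathbb E\|G_n\|_\delta=0.\tag{5.4}$$
Let $T_a=\|\sum a_i(Y_i-Y_i')\|_\delta$, where $Y'$ is an independent copy of $Y$. If $m^{-1}\sum a_i^2\le2$, then C.3 gives
$$\mathbb P\Big(\max_i\|a_i(Y_i-Y_i')\|_\delta>t\Big)\le64c_0/t^2.$$
If also $u(a):=\mathbb E(T_a\wedge1)\le1/50$, then F.4 bounds $\mathbb ET_a^{3/2}$ in terms of $c_0$ alone. By the inequalities of Jensen and Hölder,
$$\omega_n(a,\delta)\le\mathbb ET_a\le u(a)+Cu(a)^{1/3}.$$
Condition (T) gives $\lim_\delta\limsup_n\mathbb E_Wu(a_n)=0$. With W.3, this proves the first claim. The second follows by taking all $a_i=1$.

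*Step 2: removing the excess.* Fix $L$. Let $\nu=LmQ_n$ and $\lambda_j=\mathbb P(U_j\in\cdot\mid\mathcal E_{j-r})$, and define
$$\lambda_j'=\Big(\sum_{i\le j}\lambda_i\Big)\wedge\nu-\Big(\sum_{i<j}\lambda_i\Big)\wedge\nu.$$
These measures are $\mathcal E_{j-r}$-measurable and satisfy
$$0\le\lambda'_j\le\lambda_j,\qquad\sum_j\lambda'_j\le\nu,\qquad\sum_j(\lambda_j-\lambda_j')=(\Lambda_n-\nu)^+.$$
Choose jointly measurable densities $p_j=d\lambda_j'/d\lambda_j\in[0,1]$. Enlarge the filtration by revealing at time $j$ an independent uniform variable $\chi_j$ on $[0,1]$. Set
$$U_j'=U_j\mathbf 1\{\chi_j\le p_j(U_j)\},\qquad U_j''=U_j-U_j'.$$
Conditional centering gives $V_j=V_j'+V_j''$, and Proposition 3.2 applies to $U'$.

Put $R_n=\sum\|V_j''\|$ and $d_j=\mathbb E_{j-r}\|U_j''\|$, so that $\sum d_j=\Delta_n(L)$. The event $\{\sum_{i\le j}d_i\le\eta\}$ is known at time $j-r$, and $\mathbb E_{j-r}\|V_j''\|\le2d_j$. Markov's inequality therefore gives
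$$\mathbb P(R_n>\epsilon)\le2\eta/\epsilon+\mathbb P(\Delta_n(L)>\eta).$$
By C.4,
$$\lim_{L\to\infty}\limsup_n\mathbb E(R_n\wedge1)=0.\tag{5.5}$$

*Step 3: equicontinuity.* The event $\mathcal A_n=\{A_n\le2,\ \omega_n(a_n,\delta)\le\eta\}$ is invariant under permutations of the weights. Apply Proposition 3.2 to $U'$ with the weights $a_n\mathbf 1_{\mathcal A_n}$. Since $\mathbb E[|a_{nj}|\mathbf 1_{\mathcal A_n}]\le\sqrt2$, we obtain
$$\mathbb E(\|\widehat S_n\|_\delta\wedge1)\le\mathbb P_W(\mathcal A_n^c)+128rL\eta+3\,\mathbb E(R_n\wedge1).$$
Let $n\to\infty$, $\delta\downarrow0$, $\eta\downarrow0$ and $L\to\infty$, in this order. By (5.4) and (5.5),
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E(\|\widehat S_n\|_\delta\wedge1)=0.\tag{5.6}$$
Similarly, $\mathbb E(\|S_n\|_\delta\wedge1)\le8rL\,\mathbb E\|G_n\|_\delta+2\,\mathbb E(R_n\wedge1)$. Hence F.1 and F.2 give $S_n\rightsquigarrow Z$, with $Z$ tight and $\rho$-uniformly continuous.

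*Step 4: marginals.* Let $l(y)=\sum t_iy(f_i)$ be a finite combination with $\sum|t_i|=1$, and put $v_j=l(V_j)$. By F.2, the hypotheses of Lemma 5.4 hold in probability under W.4, with $s^2=\operatorname{Var}l(Z)$.

Under C.5, split $l(U'_j)$ according to whether its absolute value exceeds $K_n/(2\sqrt m)$, and center both pieces conditionally. The small pieces lie in the cube defining $\tau_{K_n}$. Thus $\tau_{K_n}(v)\le R_n+R_n'$, where $R_n'$ is the Euclidean norm of the centered large pieces, and
$$\mathbb ER_n'^2\le Lm\,\mathbb E\big[l(Y_1)^2\mathbf 1\{\sqrt m|l(Y_1)|>K_n/2\}\big]\to0.$$
By (5.5), the hypotheses of Lemma 5.4 again hold in probability.

Passing to subsequences, the conditional characteristic function of each marginal of $\widehat S_n$ converges at each point, in probability, to that of $Z$. Integrating the absolute difference against a Gaussian measure gives conditional weak convergence of that marginal in probability.

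Let $\beta_{n,\delta}$ be the analogue of $\beta_n$ for the marginal on a finite $\delta$-net. Projection onto the net gives the measurable bound
$$\beta_n\le\beta_{n,\delta}+2\,\mathbb E_W(\|\widehat S_n\|_\delta\wedge1)+2\,\mathbb E(\|Z\|_\delta\wedge1).\tag{5.7}$$
With (5.6), this proves (i).

*Step 5: almost sure equicontinuity.* This step uses only W.1, W.3, (5.4), exact domination and the bound $\theta_n=O(1/\log n)$. Let $\Psi_a=\mathbb E_w\|\sum w_j^aV_j\|_\delta$. For a fixed $a$ satisfying the conditions that define $\mathcal A_n$, apply Lemma 5.3 with $\nu=LmQ_n$, $b=3\theta_n$ and $x=6\theta_n\log n$. By (5.3), $\mathbb E\Psi_\nu\le8L\eta$. Hence
$$\mathbb P\Big(\Psi_a>\frac{4r}t\big(8Le^t\eta+6\theta_n\log n\big)\Big)\le n^{-2}.$$
Given $\epsilon>0$, choose $t$ large and then $\eta$ small, so that this threshold is at most $\epsilon$. Next choose $\delta$ with $\limsup_n\mathbb P_W(\mathcal A_n^c)\le\epsilon$.

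By Fubini's theorem, $\sum_n\mathbb P_W(\mathcal A_n\cap\{\Psi_{a_n}>\epsilon\})<\infty$ almost surely. Since $\Psi_a$ is a symmetric function of $a$, Lemma 5.2 gives $\limsup_n\mathbb E_W(\|\widehat S_n\|_\delta\wedge1)\le5\epsilon$ almost surely. Therefore
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E_W(\|\widehat S_n\|_\delta\wedge1)=0\quad\text{almost surely}.\tag{5.8}$$

*Step 6: almost sure marginals.* Under (ii), $|v_j|\le2\theta_n$ and $\sum\mathbb E_{j-1}v_j^2\to s^2$ almost surely. Apply F.6 to $v_j^2-\mathbb E_{j-1}v_j^2$ and to $\theta_nv_j$, on the event $\{\sum\mathbb E_{j-1}v_j^2\le s^2+1\}$. For each fixed deviation, both bounds have the summable form $2e^{-c/\theta_n^2}$. Thus $\sum v_j^2\to s^2$ and $\theta_n\sum v_j\to0$ almost surely.

If $s>0$, then $m\theta_n^2$ is eventually bounded away from zero, so $m^{-1/2}\sum v_j\to0$. If $s=0$, the same follows from the Cauchy–Schwarz inequality. Lemma 5.4 and Fubini's theorem, applied to the characteristic functions, give $\beta_{n,\delta}\to0$ almost surely. Now (5.7) and (5.8) prove (ii).

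*The converse.* The reference array satisfies C.4 with $L=1$ for its natural filtration. Conclusion (i) for this array makes $G_n$ asymptotically tight. Testing the bootstrap convergence on coordinates and on $h(z)=(\|z\|_\delta/2)\wedge1$, and using F.1, shows the same for $\widehat G_n$. □

**Proof of Corollary 3.3.** In both cases $\mathcal F$ is $P$-Donsker. So $G_n$ is asymptotically tight and C.3 holds by F.7, while C.5 is immediate. The coordinates of $\widehat G_n$ are tight by W.3. It remains to prove equicontinuity of $\widehat G_n$ for the $L_2(P)$ distance.

In case (b), apply F.7 conditionally on the weights, along subsequences on which W.2 and W.3 hold almost surely.

In case (a), we use the classical multiplier argument [22, Section 2.9]. With $y_i$ as in F.7, put
$$\psi_q(\delta)=\sup_{k\ge q}k^{-1/2}\,\mathbb E\Big\|\sum_{i\le k}\sigma_iy_i\Big\|_\delta,\qquad J(a,\delta)=\int_0^{\max|a_i|}\sqrt{\frac{q_a(t)}m}\;\psi_{q_a(t)}(\delta)\,dt.$$
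By F.7, $\lim_{\delta\downarrow0}\lim_q\psi_q(\delta)=0$, and $\psi_1(\delta)<\infty$ for small $\delta$. Splitting the integral according to whether $q_a(t)\ge q$ gives
$$J(a,\delta)\le\|a\|_{2,1}\psi_q(\delta)+\sqrt q\,\psi_1(\delta)\max_i|a_i|/\sqrt m.$$
Consequently,
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E_W\big(J(a_n,\delta)\wedge1\big)=0.\tag{5.9}$$
Symmetrization and the identity $|a_i|=\int_0^\infty\mathbf 1\{|a_i|>t\}dt$ give $\omega_n(a,\delta)\le2J(a,\delta)$. Hence (T) holds. □

**Proof of Theorem 3.4.** By (5.7), it suffices to prove almost sure convergence of the marginals and (5.8), with $\rho$ the $L_2(P)$ distance.

*Step 1: truncation.* Let $H=1+F+PF$ and $X\sim P$. For $N=2^k$, put
$$x_j=\frac{H(X_j)}{\sqrt N},\qquad x=\frac{H(X)}{\sqrt N},\qquad\gamma_k=N\,\mathbb E\min(x,x^3),\qquad\vartheta_k=\gamma_k^{1/4}.$$
Summing two geometric series gives $\sum_k\gamma_k\le CPH^2<\infty$. We claim that, for $s\in\{0,1\}$ and $K>0$, almost surely,
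$$\sum_{j\le N}\mathbb E_{j-s}[x_j\mathbf 1\{x_j>\vartheta_k\}]\to0,\tag{5.10}$$
$$\limsup_n\frac1n\sum_{j\le n}\big(\mathbb E_{j-s}[(H\mathbf 1_{\{H>K\}})(X_j)]\big)^2\le2L\,P(H^2\mathbf 1_{\{H>K\}}).\tag{5.11}$$

First, $\sum_{j\le N}\mathbb E_{j-s}[x_j\mathbf 1\{x_j>1\}]$ has mean at most $L\gamma_k$, so it tends to zero almost surely. Next, Lemma 5.1 with $\Phi(u)=u^4$ gives, for bounded $\phi$,
$$\mathbb E\Big(\sum_{j\le N}(\mathbb E_{j-s}-\mathbb E_{j-r})\phi(x_j)\Big)^4\le C\big\{N\mathbb E\phi(x)^4+(N\mathbb E\phi(x)^2)^2\big\}.$$
Take $\phi(u)=u\mathbf 1\{\vartheta_k<u\le1\}$, and then $\phi(u)=u^2\mathbf 1\{K/\sqrt N<u\le1\}$. In both cases the right side is $O(\gamma_k)$, so the centered sums tend to zero almost surely.

By domination, $\sum_{j\le N}\mathbb E_{j-r}\phi(x_j)$ is at most $L\gamma_k^{1/2}$ in the first case, and at most $LP(H^2\mathbf 1_{\{H>K\}})$ in the second. The first case proves (5.10). The second proves (5.11), using the inequalities of Jensen and Minkowski and taking $N/2<n\le N$.

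*Step 2: marginals.* Since $\sum_{j\le n}\mathbb ED_j(f)^2\le LnPH^2$, we have $\sum_jj^{-2}\mathbb ED_j(f)^2<\infty$. Hence $n^{-1}\sum_{j\le n}D_j(f)\to0$ almost surely. For $l$ as above and $v_{nj}=l(D_j)/\sqrt n$, we have
$$|v_{nj}|\le n^{-1/2}\big(H(X_j)+\mathbb E_{j-1}H(X_j)\big).$$
So (5.11), with $K\to\infty$, gives $\tau_{K_n}(v_n)\to0$ almost surely. Lemma 5.4 now gives almost sure convergence of the marginals.

*Step 3: case (a).* Let $D_j'$ be the conditionally centered version of $(f(X_j)-Pf)_f\,\mathbf 1\{x_j\le\vartheta_k\}$. By (5.10), $N^{-1/2}\sum_{j\le N}\|D_j-D_j'\|\to0$ almost surely. We may therefore replace $D_j$ by $D_j'$ in (5.8), for $N/2<n\le N$.

Let $w_j^{(p)}$ be independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise. For $p\in\{1,1/2,\dots,1/N\}$, apply Lemma 5.3 to the first $N$ truncated terms, with
$$t=1,\qquad b=2\vartheta_k\sqrt N\,p,$$
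and deviation $\epsilon\sqrt{Np}$. The Poisson points with nonzero multiplier have mean number $LNp$. Contraction and splitting into blocks of length $Np$ give $\mathbb E\Psi_\nu\le2L\sqrt{Np}\,\psi_{Np}(\delta)$. Thus
$$\mathbb E_w\Big\|\sum_{j\le N}w_j^{(p)}D_j'\Big\|_\delta\le4r\sqrt{Np}\,\big(6L\psi_{Np}(\delta)+\epsilon\big),\tag{5.12}$$
except with probability $\exp(-\epsilon/(2\vartheta_k\sqrt p))\le C_\epsilon\gamma_kp^2$. These bounds are summable over $k$ and $p$. Almost surely, (5.12) therefore holds for all large $k$ and all these $p$.

For $N/2<n\le N$ and $1\le q\le n$, choose the dyadic $p\in[q/n,2q/n)$. Then $q\le Np<4q$, and contraction gives
$$\mathbb E_w\Big\|\sum_{j\le n}w_j^{(q/n)}D_j'\Big\|_\delta\le8r\sqrt q\,\big(6L\psi_q(\delta)+\epsilon\big).$$
Now $w_j^a=\int_0^\infty\sigma_j\mathbf 1\{|a_{I_j}|>t\}dt$, and the integrand is distributed as $w_j^{(q_a(t)/n)}$. Hence, simultaneously for all $a\in\mathbb R^n$,
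$$n^{-1/2}\,\mathbb E_w\Big\|\sum_{j\le n}w_j^aD_j'\Big\|_\delta\le48rL\,J(a,\delta)+8r\epsilon\|a\|_{2,1}.$$
Apply Lemma 5.2 and (5.9), and let $\epsilon$ and then $\delta$ decrease to zero along sequences. This proves (5.8).

*Step 4: case (b).* Split $f=f\mathbf 1_{\{H\le K\}}+f^K$, where $f^K=f\mathbf 1_{\{H>K\}}$. The first pieces form a bounded class satisfying (2.1), and their $L_2(P)$ distances are at most $\rho$. Their reference array satisfies (T) by the proof of Corollary 3.3. Steps 1 and 5 of the proof of Theorem 3.1 give (5.8) for these pieces.

For the second pieces, let $\kappa_j=\mathbb P(X_j\in\cdot\mid\mathcal E_{j-s})$, with $s\in\{0,1\}$, and let $h_j=\kappa_j(H\mathbf 1_{\{H>K\}})$. Given $I$, define
$$d\mu=\sum_{j\le n}a_{I_j}^2h_j\,H^{-1}\mathbf 1_{\{H>K\}}\,d\kappa_j.$$
The Cauchy–Schwarz inequality gives
$$\sum_ja_{I_j}^2(\kappa_jf^K-\kappa_jg^K)^2\le\mu(f-g)^2.$$
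Also $\mu F^2\le\sum_ja_{I_j}^2h_j^2$ and $|\kappa_jf^K|\le h_j$. Dudley's bound and (2.1), followed by integration over $I$, yield
$$n^{-1/2}\,\mathbb E_w\sup_f\Big|\sum_jw_j^a\kappa_jf^K\Big|\le C\Big(\frac1n\sum_ia_i^2\Big)^{1/2}\Big(\frac1n\sum_jh_j^2\Big)^{1/2},$$
where $C$ does not depend on $K$. The variable $D_j(f^K)$ is the difference of the values of $\kappa_jf^K$ for $s=0$ and $s=1$. By Lemma 5.2, W.3 and (5.11), the second pieces contribute at most $C'P(H^2\mathbf 1_{\{H>K\}})^{1/2}$ to (5.8). Let $K\to\infty$. □

**Proof of Proposition 3.7.** Throughout, $r=1$ and the filtrations are the natural ones.

(i) Let $\mathbb T$ be the set of finite words over $\mathbb N$, with empty word $o$. Let $C_t$ be the set of nonempty prefixes of $t\in\mathbb T$. These sets shatter no pair of words. Indeed, two words in the same $C_t$ are comparable, and every set containing the longer one contains the shorter. Hence the countable class
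$$f_t(\sigma,x)=\sigma+\mathbf 1\{x\in C_t\}\quad\text{on }\{-1,1\}\times\mathbb T$$
satisfies (2.1) with $F=2$.

In row $n$, let $z_1,\dots,z_\ell$ be independent and uniform on $\{1,\dots,n\}$. Put $X_{nj}=(\sigma_j,z_1\cdots z_j)$ for $j\le\ell$, and $X_{nj}=(\sigma_j,o)$ otherwise. Use (3.1), with $P$ the law of $(\sigma_1,o)$.

The increments are uniformly $O(n^{-1/2})$, so the Lindeberg conditions hold. Inequality (3.3) holds with $\mu_n=n^{-1}\sum_jP_{nj}$. Each $C_t$ has conditional probability at most $1/n$ at each step, so C.1 holds with $\Gamma\equiv1$. Thus $Z$ has constant paths.

For the observed word $t=z_1\cdots z_\ell$, however,
$$V_{nj}(f_t)-V_{nj}(f_o)=n^{-1/2}(1-1/n)\mathbf 1\{j\le\ell\}.\tag{5.13}$$
Take $\ell=\lfloor n/2\rfloor$. Then $S_n(f_t)-S_n(f_o)\to\infty$. Lemma 5.4, applied after centering (5.13), shows that $\widehat S_n(f_t)-\widehat S_n(f_o)$ converges conditionally to $N(0,1/4)$. Testing with $h(z)=1\wedge\frac12\sup_{f,g}|z(f)-z(g)|$ gives $\liminf_n\beta_n>0$.

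(ii) In the same construction, take $\ell=\lfloor c\sqrt n/2\rfloor\wedge n$. Since $\|U_{nj}\|\le2/\sqrt n$, we have $\Delta_n(1)\le c$. By (5.13), $S_n(f_t)-S_n(f_o)\to c/2$, so $S_n$ does not converge to $Z$.

(iii) Let $P$ be the law of $(\sigma,T)$, with $T$ independent of $\sigma$ and $\mathbb P(T=k)=2^{-k}$. The functions $f_k=\sigma\mathbf 1\{T=k\}$ have disjoint supports and satisfy (2.1) with $F=1$. Take $X_{nj}=(\sigma_j,k_n)$, where $k_n\to\infty$ and $2^{k_n}\le L_n$ for large $n$. Then $\Delta_n(L_n)=0$ and $\Gamma=0$, but $S_n(f_{k_n})\rightsquigarrow N(0,1)$.

(iv) Take $\mathcal F=\mathbb N$, $u_n=1/(\theta_n\log n)\to0$ and $\lambda_n=u_n/\theta_n$. For large $n$, let $Y_{nj}$ be $\theta_n$ times an infinite sequence of independent signs with probability $\lambda_n/n$, and zero otherwise. Take $U_{nj}=Y_{nj}$, with independent rows.

Since $\lambda_n\theta_n^2\to0$, conditions C.1–C.3 hold with $\Gamma=0$, and the convergence in C.1 is deterministic. Also $\Delta_n(1)=0$. Almost surely every sign pattern occurs in some coordinate, so
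$$\Big\|\sum_ja_jY_{nj}\Big\|=\theta_n\sum_{j:\,Y_{nj}\ne0}|a_j|\quad\text{for all }a.$$
Because $\lambda_n\theta_n\to0$, both $G_n$ and $\widehat G_n$ tend to zero in probability. Hence (T) holds.

Let $k_n=\lceil1/\theta_n\rceil\le2u_n\log n$. The probability that row $n$ has exactly $k_n$ nonzero terms is at least
$$(\lambda_n/k_n)^{k_n}e^{-2\lambda_n}\ge(u_n/2)^{2u_n\log n}e^{-2u_n^2\log n}=n^{-o(1)}.$$
By the second Borel–Cantelli lemma, this happens infinitely often almost surely. For these rows, $\theta_nk_n\ge1$ and exchangeability give
$$\beta_n\ge\mathbb E_W(\|\widehat S_n\|\wedge1)\ge\mathbb E(|a_{n1}|\wedge1).$$
By W.4, the last term tends to $\mathbb E(|\zeta|\wedge1)>0$. □
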